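\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Finding an Infection Source under the SIS Model\\ on Lattices and Right-Angled Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of the source of a Susceptible-Infected-Susceptible (SIS) infection from one snapshot. Luo and Tay showed that on a regular tree, the most likely infection path starts at a Jordan center of the infected set. We extend this result, for every infection probability, to a family of networks with cycles at all scales. The family contains the regular trees, the lattices $\Z^n$ with box neighborhoods, hyperbolic square tilings with diagonals, and their powers and strong products. We also prove a converse: among all finite-range lattices of dimension at least two, those with box neighborhoods are the only ones on which the result holds.
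\end{abstract}

\section{Introduction}\label{sec:intro}

Many infections can strike the same host repeatedly, and many spread by physical proximity. A crop disease passes between nearby plants, and malware passes between wireless sensors within radio range of each other. Reinfection is commonly described by the Susceptible-Infected-Susceptible (SIS) model. It makes the origin of an outbreak hard to trace, because a node that has recovered looks the same as one that was never reached. Proximity adds a second difficulty. The contact network resembles a lattice rather than a tree, so the infection can take many routes between two nodes.

Shah and Zaman \cite{SZ} studied source estimation in the Susceptible-Infected (SI) model. For the Susceptible-Infected-Recovered (SIR) model, Zhu and Ying \cite{ZY} proposed to report the starting node of the most likely infection path. They proved that on infinite trees this node is a Jordan center, that is, a node minimizing the largest distance to the infected set. Versions with partial observations appear in \cite{ZY2,LTL1}. Luo and Tay \cite{LT} obtained the Jordan center theorem for the SIS model on regular trees. The strongest version of their theorem that we know of in the literature is due to Luo, Tay and Leng \cite{LTL2}. It allows infected nodes to stay infected with a higher probability than that of a new infection, but the network is still a regular tree. The SIS problem on more general topologies is stated as open in \cite[Section III]{LTL2}.

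In this paper, we keep the model of \cite{LT} and treat networks that are far from being trees. Theorem~\ref{thm:main} shows that on every \emph{right-angled network}, and for every infection probability, the optimal sources are exactly the Jordan centers. It also gives the exact likelihood ratio between any two candidate pairs of source and elapsed time. Regular trees, lattices with box neighborhoods and hyperbolic square tilings with diagonals are all right-angled. Theorem~\ref{thm:lattice} then settles the question for all finite-range lattices of dimension at least two: the conclusion of \cite{LT} holds if and only if the neighborhood is a box. In particular, it holds on the planar grid with eight neighbors and fails on the grid with four. On the triangular and cubic lattices, every optimal source can be at a distance from the Jordan centers that is proportional to the radius of the outbreak.

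The arguments in \cite{ZY,LT,LTL2} compare neighboring sources by cutting the tree at an edge, which cannot be done in a lattice. We instead fold a whole infection path into a growing ball. Two classical tools are used for this: the normal form of Cartier and Foata \cite{CF}, and two-point symmetrization \cite{BT,Ben}. The basic networks we use are known as thickenings of median graphs \cite{CCGHO}. The continuous problem in Section~\ref{sec:nonpar} is the zero-skew tree problem of circuit design, where minimum length and minimum delay are known to be compatible in the rectilinear plane \cite{BK,KT}. The special role of boxes parallels Nachbin's characterization of the maximum norm by intersections of balls \cite{Nac}.

Section~\ref{sec:problem} sets up the model and the estimator. Section~\ref{sec:ra} proves the Jordan center theorem for right-angled networks, Section~\ref{sec:lattice} classifies the lattices, and Section~\ref{sec:conclusion} lists what remains open.

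\section{Problem Formulation}\label{sec:problem}

Let $G=(V,E)$ be a connected graph in which every node has the same finite degree $\Delta$, and let $d$ be its graph distance. For $B\subset V$, let $N[B]$ consist of $B$ and all its neighbors, and put $\partial B=N[B]\setminus B$. Time is slotted, and initially a single node is infected. If $B$ is the infected set in one slot, then in the next slot each node of $N[B]$ is infected with probability $q\in(0,1)$, independently, and no other node is infected. This is the model of \cite{LT}.

We observe a finite non-empty infected set $V_I$, called the snapshot, after an unknown number of slots. It is convenient to count slots backwards from the observation. An \emph{infection path} with source $v$ and duration $t$ is a sequence $X=(X_0,\dots,X_t)$ with
\[
X_0=V_I,\qquad X_t=\{v\},\qquad X_{j-1}\subset N[X_j]\quad(1\le j\le t).
\]
We call $X_j$ the infected set at \emph{lag} $j$. Each $x\in V_I$ has a sequence of \emph{ancestors} $x_j\in X_j$ with $x_0=x$ and $d(x_{j-1},x_j)\le1$.

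Put $\alpha=-\log q$ and $\beta=-\log(1-q)$, and define the costs
\[
c(B)=\alpha|B|+\beta|\partial B|,\qquad C(X)=\sum_{j=1}^t c(X_j).
\]
A single node has cost $c_1=\alpha+\beta\Delta$, and $\alpha|B|\le c(B)\le c_1|B|$. The likelihood of $X$ given its source is
\begin{equation}\label{eq:lik}
\P(X)=\prod_{j=1}^t q^{|X_{j-1}|}(1-q)^{|N[X_j]|-|X_{j-1}|}
=\Big(\frac q{1-q}\Big)^{|V_I|-1}e^{-C(X)} .
\end{equation}
The most likely paths are therefore those of least cost. They exist, because $C(X)\ge\alpha t$ and there are finitely many paths of each duration.

\begin{definition}[\cite{ZY,LT}]
The infection eccentricity of $v$ is $\bar d(v,V_I)=\max_{x\in V_I}d(v,x)$. Its minimum over $v\in V$ is the radius $R=R(V_I)$, and the minimizers are the Jordan centers of $V_I$.
\end{definition}

A path with source $v$ and duration $t$ exists if and only if $t\ge\bar d(v,V_I)$. Let $L(v,t)$ be the largest likelihood of such a path. The estimator of \cite{ZY,LT} is
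\begin{equation}\label{eq:est}
\hat s\in\arg\max_{v\in V}\ \max_{t\ge\bar d(v,V_I)}L(v,t).
\end{equation}
We call every maximizer in \eqref{eq:est} an \emph{optimal source}.

\section{Infection path based estimation for right-angled networks}\label{sec:ra}

Let $\Gamma$ be a finite non-empty simple graph in which no vertex is adjacent to all the others. The right-angled Coxeter group $W$ is generated by the vertices of $\Gamma$, with the relations $g^2=1$ for every vertex $g$ and $gg'=g'g$ for every edge $gg'$. A \emph{step} is the product of the generators in a clique of $\Gamma$, which may be empty. Let $G_\Gamma$ be the graph on $W$ that joins $x$ to $xu$ for each step $u\ne1$.

The power $G_\Gamma^r$ joins distinct nodes whose distance in $G_\Gamma$ is at most $r$. In a strong product of graphs, two distinct tuples are joined if they are equal or adjacent in every coordinate.

\begin{definition}
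A right-angled network is a strong product of one or more graphs $G_{\Gamma_1}^{r_1},\dots,G_{\Gamma_n}^{r_n}$, where $r_1,\dots,r_n\ge1$.
\end{definition}

These networks are vertex-transitive, since left multiplication is an automorphism. Here are some examples.
\begin{itemize}
\item If $\Gamma$ has $k\ge2$ vertices and no edges, then $G_\Gamma$ is the $k$-regular tree, as in \cite{LT}. For $k=2$ it is the line $\Z$.
\item A strong product of powers of lines is the lattice $\Z^n$ in which distinct $x,y$ are joined when $|x_i-y_i|\le r_i$ for all $i$.
\item If $\Gamma$ is a cycle of length $k\ge5$, then $G_\Gamma$ is the tiling of the hyperbolic plane with $k$ squares at each vertex, with the diagonals of all squares added (see \cite{Dav}).
\end{itemize}

\subsection{Folding an infection path}

We first work in one group $W$. A word in the generators is \emph{reduced} if it is a shortest word for the element $x$ that it represents, and its length is then $\len(x)$. A \emph{reflection} is a conjugate of a generator. We use two standard facts. The first is Tits' solution of the word problem in the right-angled case \cite[Section 3.3]{BB}, and the second is in \cite[Sections 1.3--1.4]{BB}.
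\begin{itemize}
\item[(W1)] Distinct generators commute only if they are adjacent in $\Gamma$. A word is reduced if and only if any two equal letters in it are separated by a letter that does not commute with them. Two reduced words for the same element differ by swaps of consecutive commuting letters.
\item[(W2)] If $x=g_1\cdots g_k$ is reduced, the reflections $\rho_i=g_1\cdots g_{i-1}g_ig_{i-1}\cdots g_1$ are distinct and satisfy $\len(\rho_ix)<\len(x)$. Every other reflection $\rho$ satisfies $\len(\rho x)>\len(x)$.
\end{itemize}

The following notation refers to a reduced word for $x$. It is unaffected by swaps, so it depends only on $x$.
\begin{itemize}
\item The $i$th letter is called the \emph{$\rho_i$-letter} of $x$. Multiplying $x$ on the left by $\rho_i$ deletes this letter.
\item A \emph{chain} is a subsequence of letters in which no two consecutive terms commute. The \emph{level} of a letter is the largest length of a chain ending at it, and $\hgt(x)$ is the largest level, with $\hgt(1)=0$.
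\item If two letters do not commute, the later one has the higher level. So the word can be sorted by level using swaps, which gives the Cartier--Foata form $x=x_{(1)}x_{(2)}\cdots$. Here $x_{(j)}$ is the step formed by the letters of level $j$.
\item For $t\ge0$, let $\pi_tx=x_{(1)}\cdots x_{(t)}$. It is obtained from any reduced word for $x$ by deleting the letters of level above $t$.
\end{itemize}

\begin{lemma}\label{lem:adjacent}
Let $x$ and $y$ be equal or adjacent in $G_\Gamma$. Then,
\begin{enumerate}[(1)]
\item there are a reduced word $z$ and steps $u,u'$, with all their letters in one clique, such that $zu$ and $zu'$ are reduced words for $x$ and $y$;
\item the distance from $1$ to $x$ in $G_\Gamma$ is $\hgt(x)$; and
\item $\pi_tx$ and $\pi_{t+1}y$ are equal or adjacent for every $t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The nodes $x$ and $y$ lie in one left coset of the subgroup generated by a clique. Let $z$ be a shortest element of this coset, and write $x=zu$ and $y=zu'$. If $zu$ were not reduced, then by (W1) some letter $g$ of $u$ would occur in $z$ followed only by letters commuting with $g$. Then $zg$ would be shorter than $z$. The same applies to $zu'$, which proves (1).

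A chain contains at most one letter of $u$, and likewise of $u'$. Hence $\hgt(x)$ and $\hgt(y)$ both lie in $\{\hgt(z),\hgt(z)+1\}$. So $\hgt$ changes by at most one along an edge. Since $x$ is a product of $\hgt(x)$ steps, (2) follows.

For (3), write $\pi_tx=(\pi_tz)u_*$ and $\pi_{t+1}y=(\pi_tz)z_{(t+1)}u'_*$, where $u_*$ and $u'_*$ consist of the letters of $u$ and $u'$ that are not deleted. Each of these letters commutes with every letter of $z_{(t+1)}$, as otherwise its level would be at least $t+2$. They also commute with each other. Thus $(\pi_tx)^{-1}\pi_{t+1}y$ is a product of pairwise commuting generators, and so it is a step.
\end{proof}

The next lemma is the main point. It is not enough to compare the sizes of the sets $N[\cdot]$, because for $q>1/2$ a boundary node costs more than an infected node.

\begin{lemma}\label{lem:boundary}
In $G_\Gamma^r$, we have $|\partial(\pi_tB)|\le|\partial B|$ for every finite $B\subset W$ and every $t\ge0$.
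\end{lemma}

\begin{proof}
In this proof, $N$ and $\partial$ refer to $G_\Gamma^r$, while $d$ is the distance in $G_\Gamma$. Since $\pi_t\pi_{t+1}=\pi_t$, we may assume that $\hgt\le t+1$ on $B$.

We first express $\pi_t$ on $B$ as a sequence of folds. For a reflection $\rho$, let $H$ be the set of elements with no $\rho$-letter. By (W2), its complement is $\rho H$. The \emph{fold} $\phi$ fixes $H$ and sends each $x\notin H$ to $\rho x$. The set $H$ is closed under taking prefixes of reduced words, so it is connected under right multiplication by generators. Hence so is $\rho H$. If $x$ and $xg$ both lie in $\rho H$, a reduced word for one is obtained by appending a letter to a reduced word for the other, and their $\rho$-letters coincide. Therefore the level and the generator of the $\rho$-letter depend only on $\rho$.

Suppose that this level is $t+1$. Each $x\in B\setminus H$ then has a reduced word ending in its $\rho$-letter. The fold deletes that letter, and the other letters keep their levels and reflections. Folding in turn in the finitely many reflections of level $t+1$ that occur in $B$ transforms $B$ into $\pi_tB$. It thus suffices to show that $|\partial(\phi B)|\le|\partial B|$ for one such fold.

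Let $x\in H$ and $y\notin H$ be adjacent in $G_\Gamma$, and write $x=zu$, $y=zu'$ as in Lemma~\ref{lem:adjacent}. The $\rho$-letter of $y$ lies in $u'$, so $\rho y$ is equal or adjacent to $x$. On $H$ and on $\rho H$ the fold agrees with an automorphism. Hence $\phi$ does not increase distances, and in particular
\begin{equation}\label{eq:mirror}
d(x,y)\le d(x,\rho y)\qquad\text{for all }x,y\in H.
\end{equation}

Let $B^*$ be the two-point symmetrization of $B$: each $x\in B\setminus H$ with $\rho x\notin B$ is replaced by $\rho x$. Then $|B^*|=|B|$ and $B^*\cap H=\phi B$. We claim that
\begin{equation}\label{eq:polar}
|N[B^*]|\le|N[B]|.
\end{equation}
Consider a pair $\{y,\rho y\}$ with $y\in H$. If it meets $N[B^*]$, then it meets $N[B]$, because $B^*\subset B\cup\rho B$. Now suppose that it is contained in $N[B^*]$, and take $x\in B^*$ with $d(x,\rho y)\le r$. If $x\notin H$, then both $x$ and $\rho x$ are in $B$, so the pair lies in $N[B]$. If $x\in H$, then by \eqref{eq:mirror} both $y$ and $\rho y$ are within distance $r$ of $x$, and hence also of $\rho x$. One of $x,\rho x$ is in $B$, so again the pair lies in $N[B]$. Summing over the pairs gives \eqref{eq:polar}.

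Finally, we remove the nodes of $B^*\setminus H$. Let $g$ be the generator of the $\rho$-letter, let $g'$ be a generator that does not commute with $g$, and let $w=g'gg'\cdots$ be the alternating word with $r$ letters. For $y\notin H$, let $\delta(y)$ be the largest length of a chain starting at the $\rho$-letter of $y$, and put $\delta=0$ on $H$. As in the proof of Lemma~\ref{lem:adjacent}(2), $\delta$ changes by at most one along an edge of $G_\Gamma$.

If $x\in B^*\setminus H\subset B\setminus H$, append $w$ to a reduced word for $x$ that ends in its $\rho$-letter. The result is reduced by (W1), and $\delta(xw)\ge r+1$. So $xw$ is at distance more than $r$ from $H$, and $xw\in N[B^*]\setminus N[\phi B]$. The map $x\mapsto xw$ is injective, whence
\[
|N[\phi B]|\le|N[B^*]|-|B^*\setminus H|\le|N[B]|-\big(|B|-|\phi B|\big).
\]
This is the inequality $|\partial(\phi B)|\le|\partial B|$.
\end{proof}

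\subsection{Source associated with the most likely infection path}

\begin{proposition}\label{prop:maps}
For each node $v$ of a right-angled network, there are maps $\Pi_t:V\to V$, $t\ge0$, such that
\begin{enumerate}[(1)]
\item $\Pi_0x=v$ for all $x$, and $\Pi_tx=x$ whenever $d(v,x)\le t$;
\item $d(x,y)\le1$ implies $d(\Pi_tx,\Pi_{t+1}y)\le1$; and
\item $c(\Pi_tB)\le c(B)$ for every finite set $B$ and every $q$.
\end{enumerate}
\end{proposition}

\begin{proof}
By transitivity, we may take $v=(1,\dots,1)$. Let $\Pi_t$ act as $\pi_{r_it}$ on the $i$th coordinate. Claim (1) follows from Lemma~\ref{lem:adjacent}(2). For (2), join the $i$th coordinates of $x$ and $y$ by a walk in $G_{\Gamma_i}$ with exactly $r_i$ moves, pauses allowed, and apply Lemma~\ref{lem:adjacent}(3) to each move.

For (3), we have $|\Pi_tB|\le|B|$, so it remains to compare boundaries. We change one coordinate at a time, by a map $\pi=\pi_{r_it}$. For each value $y$ of the remaining coordinates, let $B_y=\{x:(x,y)\in B\}$, and let $B'_y$ be the union of the $B_{y'}$ over all $y'$ equal or adjacent to $y$. The part of $\partial B$ lying over $y$ is $N[B'_y]\setminus B_y$, which has $|\partial B'_y|+|B'_y\setminus B_y|$ elements. After the change, this number becomes $|\partial(\pi B'_y)|+|\pi B'_y\setminus\pi B_y|$. The first term has not increased, by Lemma~\ref{lem:boundary}. Neither has the second, since $\pi B'_y\setminus\pi B_y\subset\pi(B'_y\setminus B_y)$.
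\end{proof}

\begin{theorem}\label{thm:main}
Let $G$ be a right-angled network, let $q\in(0,1)$, and let $V_I$ be a snapshot of radius $R$. There is a number $L^*>0$ such that
\begin{equation}\label{eq:profile}
L(v,t)=L^*\big(q(1-q)^\Delta\big)^{t-R}\qquad\text{for all }v\in V\text{ and }t\ge\bar d(v,V_I).
\end{equation}
In particular, every most likely infection path has duration $R$, and the optimal sources are exactly the Jordan centers of $V_I$.
\end{theorem}

\begin{proof}
Let $X$ be a path with source $u$ and duration $t$, and let $v$ and $t'$ satisfy $\bar d(v,V_I)\le t'\le t$. Using the maps of Proposition~\ref{prop:maps} for the node $v$, put
\[
Y_j=\Pi_{t'-j}X_j\qquad(0\le j\le t').
\]
By (1), $Y_0=V_I$ and $Y_{t'}=\{v\}$. By (2), $Y_{j-1}\subset N[Y_j]$. So $Y$ is a path with source $v$ and duration $t'$. By (3), $c(Y_j)\le c(X_j)$ for $j\le t'$, and $c(X_j)\ge c(\Pi_0X_j)=c_1$ for $j>t'$. Hence $C(Y)\le C(X)-(t-t')c_1$, and \eqref{eq:lik} gives
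\begin{equation}\label{eq:compare}
L(u,t)\le e^{-(t-t')c_1}L(v,t').
\end{equation}

Taking $t'=t$ shows that $L(v,t)$ has the same value for all $v$ with $\bar d(v,V_I)\le t$. Now let $o$ be a Jordan center and put $L^*=L(o,R)$. By \eqref{eq:compare}, $L(o,t)\le e^{-(t-R)c_1}L^*$. Equality holds, because a path with source $o$ can be extended by $t-R$ further copies of $\{o\}$, each of cost $c_1$. Since $e^{-c_1}=q(1-q)^\Delta<1$, the theorem follows.
\end{proof}

Theorem~\ref{thm:main} contains the theorem of \cite{LT}, where the factor $q(1-q)^\Delta$ already appears for regular trees. It shows that ranking all nodes by the criterion in \eqref{eq:est} is the same as ranking them by eccentricity. This ranking can be found by breadth-first search without knowing $q$.

The restriction to the model of \cite{LT} cannot simply be dropped. In \cite{LTL2}, a new infection has probability $p_s$ and an infected node stays infected with probability $p_i\ge p_s$. On the planar grid with eight neighbors, let $V_I$ consist of the neighbors of the origin. The origin is the only Jordan center. Every path starting there contains a recovery, so its likelihood is at most $1-p_i$. A fixed path that spreads within $V_I$ without recoveries is more likely than this when $p_s\in(0,1)$ is fixed and $p_i$ is close to $1$.

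\section{Infection path based estimation for general lattices}\label{sec:lattice}

Let $n\ge2$, and let $S=-S$ be a finite generating set of $\Z^n$ that contains $0$. The \emph{lattice with neighborhood $S$} is the graph on $\Z^n$ with $N[B]=B+S$. We call $S$ a \emph{box} if
\[
S=\Big\{\sum_{i=1}^n k_iw_i:\ k_i\in\Z,\ |k_i|\le r_i\Big\}
\]
for a basis $w_1,\dots,w_n$ of $\Z^n$ and integers $r_i\ge1$. In that case the lattice is right-angled. We show that in all other cases an optimal source need not be a Jordan center. The notation for this section is as follows.
\begin{itemize}
\item $S_j$ is the set of sums of $j$ elements of $S$, which is the ball of radius $j$ around $0$.
\item $K=\conv S$, and $\|\cdot\|$ is the norm on $\R^n$ with unit ball $K$. We call $K$ a \emph{parallelotope} if it is a linear image of a cube.
\item Each facet $F$ of $K$ has a linear \emph{facet functional} $\ell$, with $F=K\cap\{\ell=1\}$ and $|\ell|\le1$ on $K$. For real $j\ge0$, $jF$ is the dilate of $F$.
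\item For a linear functional $\psi$, the \emph{$\psi$-width} of a compact set $A$ is $\max_A\psi-\min_A\psi$.
\end{itemize}
We need two elementary estimates:
\begin{equation}\label{eq:basic}
\|x-y\|\le d(x,y)\le\|x-y\|+O(1),\qquad c(B)\ge c_1\quad\text{for finite }B\ne\emptyset.
\end{equation}
For the upper bound on $d$, write $x-y$ as a combination of elements of $S$ with non-negative coefficients of sum $\|x-y\|$, and round the coefficients down. The remainder lies in a fixed finite set. For the bound on $c$, order $\Z^n$ lexicographically. Adding the positive elements of $S$ to $\max B$ and the negative ones to $\min B$ gives $\Delta$ distinct nodes of $\partial B$.

\subsection{Clustered snapshots}\label{sec:clusters}

Our snapshots contain many copies of a small set $A$ whose cheapest history involves a delay. The saving is made once for each copy, while the delay is paid for only once.

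Fix a facet $F$ and a linear functional $\psi$ such that $F$ has $\psi$-width $2$. Let $f_1,f_2\in S$ be vertices of $F$ with $\psi(f_1-f_2)=2$. Let $A\subset K$ be a finite set of $\psi$-width at least $2$, and let $k\ge1$. Starting from $h_0=1$ and $D_0=\{0\}$, choose for $i=1,\dots,k$ an integer $b_i$ with $b_i\|f_1-f_2\|>6h_{i-1}$, and put
\[
h_i=h_{i-1}+b_i,\qquad D_i=D_{i-1}+\{b_if_1,b_if_2\}.
\]
Write $h=h_k$ and $D=D_k$. For $0\le i\le k$, the set $A+D$ is a union of $2^{k-i}$ translates $p+A+D_i$. We call such a translate an \emph{$i$-cluster} with \emph{apex} $p$. Define
\[
\nu(j)=2^{k-i+1}\quad\text{for }h_{i-1}\le j<h_i,\qquad \nu(j)=1\quad\text{for }j\ge h.
\]

\begin{lemma}\label{lem:clusters}
In this construction,
\begin{enumerate}[(1)]
\item every $i$-cluster has $\psi$-width at least $2h_i$;
\item distinct $i$-clusters are more than $4h_i$ apart in norm; and
\item particles placed on $D$ at lag $1$ can all be brought to $0$ at lag $h$, each moving by $-f_1$ or $-f_2$ per unit of lag, so that they occupy at most $\nu(j)$ positions at lag $j$.
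\end{enumerate}
\end{lemma}

\begin{proof}
Widths add under sums of sets, which gives (1). An $i$-cluster lies within distance $h_i$ of its apex. Two distinct $i$-clusters lie in the two different $(i'-1)$-clusters of some $i'$-cluster with $i'>i$. Their distance is therefore at least $b_{i'}\|f_1-f_2\|-2h_{i'-1}>4h_i$, which is (2). For (3), between lags $h_{i-1}$ and $h_i$ move the particles at $p+b_if_1$ and $p+b_if_2$ straight to $p$, for each apex $p$ of an $i$-cluster.
\end{proof}

\subsection{Neighborhoods whose hull is not a parallelotope}\label{sec:nonpar}

\begin{lemma}\label{lem:geometry}
Suppose that $K$ is not a parallelotope. Then $F$, $\psi$ and $A$ in Section~\ref{sec:clusters} can be chosen so that $A$ consists of rational points, the facet functional $\ell$ of $F$ is constant on $A$, and, for some $\kappa\in(1,2]$,
\begin{enumerate}[(1)]
\item for $j<1$, a translate of $jF$ contains at most one point of $A$; and
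\item for $j<\kappa$, no translate of $jF$ contains $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
By convexity, $jF$ lies in a translate of $j'F$ when $j\le j'$. So by compactness, (2) holds for some $\kappa$ as soon as no translate of $F$ contains $A$.

Every facet satisfies $\frac12(F-F)\subset K\cap\ker\ell$. Suppose first that this inclusion is strict for some facet. Then $K\cap\ker\ell$ has a vertex $e$, necessarily rational, with $2e\notin F-F$. The set $A=\{e,-e\}$ lies in no translate of $F$, which gives (1) and (2). Choose $\psi$ with $\psi(2e)>\max_{F-F}\psi$. Since $F-F$ spans $\ker\ell$, this maximum is positive, and we scale it to be $2$.

Now suppose that equality holds for every facet. Fix a facet $F$ and any linear functional $\chi$. The function $\tau\mapsto\max\{\chi(x):x\in K,\ \ell(x)=\tau\}$ is concave on $[-1,1]$, and its value at $0$ is the average of its values at $\pm1$. It is therefore affine, and $\chi$ attains its maximum over $K$ on $F\cup-F$. So $K=\conv(F\cup-F)$ for every facet $F$. Every facet functional then takes only the values $\pm1$ at vertices, and distinct vertices are at distance $2$.

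Let $\pm F_1,\dots,\pm F_m$ be the facets, with functionals $\pm\ell_1,\dots,\pm\ell_m$. Suppose that each $-F_i$ lies in a translate of $F_i$. Comparing volumes gives $F_i=-F_i+2w_i$ for some $w_i$. Then $K$ is a prism over $F_i$, whose facets other than $\pm F_i$ are parallel to $w_i$. Thus $\ell_i(w_i)=1$ and $\ell_{i'}(w_i)=0$ for $i'\ne i$. The $\ell_i$ are linearly independent, so $K$ is a parallelotope, a contradiction.

Hence there is a facet $F$ such that no translate of $F$ contains the vertex set $A$ of $-F$. This gives (2), and (1) holds because $jF$ has diameter at most $2j$. Any $\psi$ for which $F$ has width $2$ gives $A$ width $2$ as well.
\end{proof}

We next consider a continuous version of the problem. A \emph{schedule} for a finite set $U\subset\R^n$ is a family of $1$-Lipschitz curves $\xi_x:[0,T]\to(\R^n,\|\cdot\|)$, $x\in U$, with $\xi_x(0)=x$ and with a common endpoint, called the \emph{root}. Its \emph{weight} is
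\[
\int_0^T\big|\{\xi_x(j):x\in U\}\big|\,dj .
\]
When two curves first meet, we can let one follow the other from then on. Doing so finitely many times keeps the root and does not increase the weight. We call the resulting schedule \emph{coalescing}.

\begin{lemma}\label{lem:continuous}
If $K$ is not a parallelotope, there is a finite set $U$ of rational points with the following property. Let $R_0=\min_{y\in\R^n}\max_{x\in U}\|x-y\|$. Then the root $y$ of every schedule of least weight satisfies $\max_{x\in U}\|x-y\|>R_0$.
\end{lemma}

\begin{proof}
Take $F,\psi,A,\kappa$ from Lemma~\ref{lem:geometry}, and choose $k$ with $(\kappa-1)2^k>2$. On $A+D$, the functional $\ell$ has a constant value $\lambda\in[h-2,h]$. Let $f^\circ$ be a rational point in the relative interior of $F$. For a large integer $Z$, put
\[
z=-Zf^\circ,\qquad U=(A+D)\cup\{z\}.
\]
The $\ell$-width of $U$ is $Z+\lambda$. For large $Z$, the set $A+D$ lies in $\frac{\lambda-Z}2f^\circ+\frac{Z+\lambda}2F$, so all of $U$ is within distance $(Z+\lambda)/2$ of $\frac{\lambda-Z}2f^\circ$. Hence $R_0=(Z+\lambda)/2$.

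One schedule moves each $0$-cluster to its apex by lag $1$ and then follows Lemma~\ref{lem:clusters}(3). From lag $h$ on, the merged particle moves with velocity $-f^\circ$. The particle from $z$ moves with velocity $f^\circ$ throughout, and the two meet at lag $(Z+h)/2\le R_0+1$. This schedule has weight at most
\begin{equation}\label{eq:ref}
J+2R_0+2,\qquad\text{where }J=|A|2^k+\int_1^h\nu(j)\,dj-h .
\end{equation}
Since $J$ does not depend on $Z$, we may assume that $R_0>\max(h,J+2)$.

Suppose that a schedule of least weight has a root $y$ within distance $R_0$ of every point of $U$. We may take it to be coalescing. Before lag $R_0$, the curve from $z$ meets no other curve, because the values of $\ell$ initially differ by $2R_0$. In particular $T\ge R_0$. The curves from $A+D$ must all have merged before lag $R_0$, since otherwise the weight is at least $3R_0$, which exceeds \eqref{eq:ref}. The curve from $z$ first meets their common curve at lag $T$, since otherwise we could stop earlier.

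If $T>R_0$, then $\|z-y\|<T$. So the particle from $z$ can reach the common curve slightly before lag $T$ by moving in a straight line. Stopping there lowers the weight. Therefore $T=R_0$.

It follows that $\ell$ decreases at unit speed along every curve from $A+D$, so that $x\in\xi_x(j)+jF$ for all $x\in A+D$. We count the positions of these curves at lag $j$. By Lemma~\ref{lem:clusters}(2), curves from distinct $i$-clusters are at distinct positions when $j\le2h_i$.
\begin{itemize}
\item For $j<1$, there are $|A|2^k$ positions, by Lemma~\ref{lem:geometry}(1).
\item For $h_{i-1}\le j<h_i$, there are at least $\nu(j)$ positions. Indeed, $jF$ has $\psi$-width $2j<2h_i$, so each $i$-cluster needs two.
\item For $1\le j<\kappa$, there are at least $2^{k+1}=\nu(j)+2^k$ positions, since each $0$-cluster needs two by Lemma~\ref{lem:geometry}(2).
\end{itemize}
There is at least one position for $h\le j<R_0$, and the curve from $z$ adds one at every lag below $R_0$. So the weight is at least $J+2R_0+(\kappa-1)2^k$. This exceeds \eqref{eq:ref}, a contradiction.
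\end{proof}

\begin{proposition}\label{prop:linear}
Suppose that $K$ is not a parallelotope, and let $q\in(0,1)$. There are $\varepsilon>0$ and snapshots $V_I$ of a fixed size and arbitrarily large radius $R$, for which every optimal source satisfies $\bar d(\hat s,V_I)\ge(1+\varepsilon)R$. In particular, $\hat s$ is at distance at least $\varepsilon R$ from every Jordan center.
\end{proposition}

\begin{proof}
Take $U$ from Lemma~\ref{lem:continuous}, and let $V_I=MU$, where $M\to\infty$ through integers with $MU\subset\Z^n$. By \eqref{eq:basic}, $R=MR_0+O(1)$. If the claim is false, then along a subsequence there are most likely paths $X^M$ whose sources $s_M$ satisfy $\bar d(s_M,MU)/M\to R_0$. Let $\omega$ be the infimum of the weights of schedules for $U$.

A coalescing schedule forms a finite tree, and its weight is the total duration of the edges. Fix $\eta>0$. Replace each vertex of this tree, at position $y$ and lag $j$, by a lattice point nearest to $My$ at lag $\lfloor(1+\eta)Mj\rfloor$. For large $M$, \eqref{eq:basic} lets us replace each edge by a lattice walk, with pauses, between the new endpoints. Together these walks form an infection path for $MU$. Since $c(B)\le c_1|B|$, and since $\eta$ and the schedule are arbitrary,
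\begin{equation}\label{eq:limsup}
\limsup C(X^M)/M\le c_1\omega .
\end{equation}

In particular, the duration of $X^M$ is $O(M)$. Choose a sequence of ancestors for each point of $MU$, interpolate linearly, and scale space and lag by $1/M$. By the Arzel\`a--Ascoli theorem, along a further subsequence these curves converge to a schedule for $U$, of some duration $T$. Its root is $\lim s_M/M$, which is within distance $R_0$ of every point of $U$.

Suppose that the limit curves have $m$ distinct positions at a lag $j\in(0,T)$. Then $B=X^M_{\lceil jM\rceil}$ contains $m$ nodes whose mutual distances tend to infinity. Split $B$ into the components obtained by linking nodes at distance at most $2$. Their sets $N[\cdot]$ are disjoint, so $c$ is additive over the components. If the $m$ nodes lie in different components, then $c(B)\ge mc_1$ by \eqref{eq:basic}. If two lie in the same component, then $|B|$ is at least half their distance, and again $c(B)\ge\alpha|B|\ge mc_1$ for large $M$.

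By Fatou's lemma and \eqref{eq:limsup}, the limit schedule has weight at most $\omega$. So it has least weight, which contradicts Lemma~\ref{lem:continuous}.
\end{proof}

\subsection{Neighborhoods whose hull is a parallelotope}

In the remaining case, the obstruction is arithmetic.

\begin{lemma}\label{lem:box}
Suppose that $K$ is a parallelotope and $S$ is not a box. Then there is a facet $F$ such that $S\setminus F\subset p+S$ holds only for $p=0$.
\end{lemma}

\begin{proof}
Let the facets be $\pm F_1,\dots,\pm F_n$, with functionals $\pm\ell_i$. Suppose that for each $i$ there is a non-zero $w_i\in\Z^n$ with $(S\setminus F_i)+w_i\subset S$. The set $S\setminus F_i$ contains the vertices of $-F_i$. On these, $\ell_i=-1$, and each $\ell_{i'}$ with $i'\ne i$ takes both values $\pm1$. Hence $\ell_{i'}(w_i)=0$ for $i'\ne i$, and $\ell_i(w_i)>0$.

Adding $w_i$ repeatedly to any $s\in S$ keeps us in $S$ until we land on $F_i$. So $1-\ell_i(s)$ is an integer multiple of $\ell_i(w_i)$. Taking $s=0$ gives $\ell_i(w_i)=1/r_i$ for an integer $r_i\ge1$. Every $s\in S$ therefore has the form $\sum_ik_iw_i$ with integers $|k_i|\le r_i$. Conversely, each such point is reached within $S$ from the vertex $-\sum_ir_iw_i$ by adding the $w_i$. The $w_i$ form a basis of $\Z^n$ because $S$ generates $\Z^n$. So $S$ is a box, a contradiction.
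\end{proof}

\begin{proposition}\label{prop:arith}
Suppose that $K$ is a parallelotope and $S$ is not a box. There is a snapshot such that, for all sufficiently small $q$, every most likely path has duration greater than $R$, and some optimal source is not a Jordan center.
\end{proposition}

\begin{proof}
Take $F$ from Lemma~\ref{lem:box}, with functional $\ell$, and put $A=S\setminus F$. Let $\psi$ be a facet functional other than $\pm\ell$. Then $F$, $A$ and $S$ all have $\psi$-width $2$, so Section~\ref{sec:clusters} applies to both $A$ and $S$, with the same set $D$. Write $f=f_1$.

\emph{Step 1: a vector that forces a delay.} Let $\mu=|S\cap F|$, and let $\sigma$ be the sum of the elements of $S\cap F$. Let $\Lambda\subset\ker\ell$ be the group generated by their differences, which has rank $n-1$. We write $\equiv$ for congruence modulo $\Lambda$. Thus $\sigma\equiv\mu f$, and $x\equiv(h-1)f$ for $x\in D$. Consider the increasing union
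\[
\cM=\bigcup_{m\ge0}(S_{m\mu}-m\sigma).
\]
It is closed under addition. It contains $s-f'$ for all $s\in S$ and $f'\in S\cap F$, as we see by replacing the summand $f'$ of $\sigma$ with $s$. Hence
\begin{equation}\label{eq:monoid}
S_j-jf+\Lambda\subset\cM\qquad(j\ge0).
\end{equation}
The subgroup $\Lambda+\Z f$ has finite index in $\Z^n$, so some $S_{j_0}$ contains a representative of every coset. By \eqref{eq:monoid}, $\cM$ then contains every lattice point at which $\ell$ is sufficiently negative. Moreover, $\ell(\Z^n)$ is discrete, and $\cM\neq\Z^n$ because $\ell\le0$ on $\cM$. We can therefore choose $\gamma\in\Z^n\setminus\cM$ with $\ell(\gamma)$ least, in analogy with the Frobenius number of a numerical semigroup. By \eqref{eq:monoid},
\begin{equation}\label{eq:gap}
y\equiv\gamma+jf\quad\Longrightarrow\quad d(0,y)>j\qquad(j\ge0).
\end{equation}

\emph{Step 2: the snapshot.} Let $b=1+\lceil|\ell(\gamma)|/2\rceil$, and choose $k$ with $2^k>2b+3$. For a large integer $m$, put
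\[
Q=m\mu,\qquad o=hf-\gamma-m\sigma,\qquad z=2hf-\gamma-2m\sigma,
\]
\[
V_I=(A+D)\cup\big(z-(S+D)\big).
\]
We call these two parts the \emph{sides} of $V_I$. For $a\in A$ and $x\in D$, we have $a+x-o-m\sigma\equiv\gamma+a-f$. This point has a smaller value of $\ell$ than $\gamma$, so it lies in $\cM$. For $y\in S+D\subset S_h$, we have $o-(z-y)-m\sigma=y-hf\in\cM$. These finitely many elements of $\cM$ do not depend on $m$. So for large $m$,
\begin{equation}\label{eq:radius}
R\le\bar d(o,V_I)\le Q.
\end{equation}
For $x,x'\in D$, we have $x-(z-x')\equiv\gamma+(2Q-2)f$. Hence \eqref{eq:gap} gives
\begin{equation}\label{eq:far}
d(x,z-x')>2Q-2,\qquad d(x+f,z-x-f)>2Q.
\end{equation}
Finally, $\gamma-f\in\cM$, so $\gamma-f+m_0\sigma\in S_{m_0\mu}$ for some $m_0$. For large $m$, the vector $(2m-m_0)\sigma-(2h-1)f$ is a sum of $(2m-m_0)\mu-2h+1$ elements of $S\cap F$. These two vectors add up to $-z$, so
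\begin{equation}\label{eq:near}
d(0,z)\le2(Q-h)+1.
\end{equation}

\emph{Step 3: the most likely paths.} Call $\sum_{j\ge1}|X_j|$ the \emph{size} of a path. Start with $X_1=D\cup(z-D)$. Use Lemma~\ref{lem:clusters}(3) and its mirror image to reach $X_h=\{0,z\}$, and use \eqref{eq:near} to reach a single node at lag $Q+1$. This path has size at most
\[
s_0=1+2\sum_{j=1}^Q\nu(j).
\]
Let $q$ be so small that $\beta\Delta s_0<\alpha$. Then this path has cost less than $\alpha(s_0+1)$, so every most likely path $X$ has size at most $s_0$.

For $h_{i-1}\le j<h_i$, each $i$-cluster on either side has at least two ancestors at lag $j$, because $S_j$ has $\psi$-width $2j<2h_i$. Distinct $i$-clusters have no common ancestor at this lag, by Lemma~\ref{lem:clusters}(2) and because the two sides are far apart for large $m$. Also, for $x\in D$, the values of $\ell$ at the points $x-f$ and $z-x-f$ of $V_I$ differ by $2Q+\ell(\gamma)-2\ge2(Q-b)$. Taking $m$ so large that $Q-b>h$, we obtain
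\begin{equation}\label{eq:count}
|X_j|\ge2\nu(j)\qquad(1\le j<Q-b).
\end{equation}
Comparison with $s_0$ gives $|X_1|\le2^{k+1}+2b+3$.

Each side has $2^k>2b+3$ $0$-clusters, and no two $0$-clusters share an ancestor at lag $1$. So on each side, some $0$-cluster has only one ancestor at lag $1$. By Lemma~\ref{lem:box}, this ancestor is its apex. Thus $X_1$ contains nodes $x$ and $z-x'$ with $x,x'\in D$. By \eqref{eq:far}, they have no common ancestor up to lag $Q$. So the bound \eqref{eq:count} holds for all $1\le j\le Q$, and the duration is at least $Q+1>R$.

Since the size is at most $s_0$, all these bounds are equalities. In particular $|X_1|=2^{k+1}$, so every $0$-cluster has only one ancestor at lag $1$, and $X_1=D\cup(z-D)$.

\emph{Step 4: reflecting the path.} The automorphism $y\mapsto z-y$ preserves $X_1$. Applying it to $X_j$ for all $j\ge1$ gives another infection path for $V_I$ with the same cost. So if $\hat s$ is the source of $X$, then $z-\hat s$ is also optimal. Suppose that both are Jordan centers, and let $x\in D$. By \eqref{eq:radius}, both are within distance $Q$ of $z-x-f\in V_I$. Then $\hat s$ is within distance $Q$ of both $z-x-f$ and $x+f$, which contradicts \eqref{eq:far}.
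\end{proof}

\begin{theorem}\label{thm:lattice}
Let $G$ be the lattice $\Z^n$, $n\ge2$, with neighborhood $S$. The following are equivalent:
\begin{enumerate}[(1)]
\item for every $q\in(0,1)$ and every snapshot, every optimal source is a Jordan center;
\item for every $q\in(0,1)$ and every snapshot, some most likely infection path has duration $R$;
\item $S$ is a box.
\end{enumerate}
\end{theorem}

\begin{proof}
If $S$ is a box, then $G$ is right-angled, and Theorem~\ref{thm:main} gives (1) and (2). Suppose that $S$ is not a box. If $K$ is a parallelotope, both statements fail by Proposition~\ref{prop:arith}. Otherwise both fail by Proposition~\ref{prop:linear}, since the source of a path of duration $R$ is a Jordan center.
\end{proof}

The planar grid with four neighbors falls under Proposition~\ref{prop:arith}. The triangular lattice and the nearest-neighbor lattices $\Z^n$ with $n\ge3$ fall under Proposition~\ref{prop:linear}. On these, the failure occurs for every $q$ and grows linearly with the radius.

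\section{Conclusion}\label{sec:conclusion}

The Jordan center theorem for the SIS model does not depend on the absence of cycles. On all right-angled networks, the likelihood of the best path from a node is determined by its eccentricity, and the Jordan centers are exactly the optimal sources. Among finite-range lattices of dimension at least two, the theorem holds precisely for box neighborhoods. Several questions are left open. We have not classified the one-dimensional lattices. When $\conv S$ is a parallelotope and $S$ is not a box, we have proved failure only for small $q$, and our example does not exclude that some Jordan center is also optimal. It would also be interesting to describe all vertex-transitive networks that satisfy \eqref{eq:profile}, and to treat several sources.

\end{document}
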